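\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\List}{\mathrm{List}}

\title{Expected maximum tardiness under $K$ scenarios -- a conditionally optimal $O(K/\log K)$ approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper deals with single machine scheduling in which both processing times and due dates are described by $K$ scenarios with known probabilities. For the expected maximum tardiness, the best polynomial time approximation ratio was known to lie between $7/6$ and $K$. It is shown that the ratio $o(K/\log K)$ cannot be achieved, even for equally likely scenarios and processing times in $\{0,1\}$. This bound assumes the randomized Exponential Time Hypothesis, or only a randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$. A matching $O(K/\log K)$-approximation algorithm is given, which also handles weights, precedence constraints and the conditional value at risk. The same conditional lower bound is proved for the expected total tardiness and the expected number of late jobs. For these two objectives a randomized $O(K\log N)$-approximation algorithm is constructed, where $N$ is the input length.
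\end{abstract}

\section{Introduction}

A sequence of jobs must often be fixed before their processing times and due dates are known. A common way to describe this situation is to list $K$ possible realizations of the data, called \emph{scenarios}, together with their probabilities. One can then minimize the expected cost of a schedule, its maximum cost~\cite{AAK11,AC08}, or a risk measure such as the \emph{conditional value at risk} (CVaR)~\cite{RU00,SSL14}.

The complexity of these models on a single machine was studied by Kasperski and Zieli\'nski in~\cite{KZ17}. For the maximum weighted tardiness, with uncertain processing times and due dates, they gave an FPTAS for the expectation and for CVaR when $K$ is constant. Much less is known when $K$ is a part of the input. An optimal minmax schedule can be found in polynomial time~\cite{KZ16}, and for equally likely scenarios it approximates the expectation within~$K$. The lower bound given in~\cite{KZ16,KZ17} is $7/6-\epsilon$, and we are not aware of a later improvement. For the expected total weighted tardiness and the expected weighted number of late jobs, the ratio $4+\epsilon$ was derived in~\cite{KZ17} from the algorithm of~\cite{CMSV17}. That result requires deterministic processing times.

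We determine how far these positive results can be extended. When both processing times and due dates are uncertain, the best polynomial time ratio for the expected maximum tardiness is of order $K/\log K$. The lower bound also holds for the two sum objectives, so the ratio $4+\epsilon$ does not survive when the processing times become uncertain as well. For these objectives we give an algorithm which matches the lower bound up to logarithmic factors. The bounds of order $K/\log K$ rest on a randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$, which is a stronger assumption than $\mathrm{P}\neq\mathrm{NP}$.

Several known ideas enter the reduction. Encoding a witness by its neighborhood in a disperser is due to Umans~\cite{U99}. Hashing a small solution to a small range comes from color coding~\cite{AYZ95}, and a conjunction of such hashed tests was used to create gaps by Marx~\cite{M13} (see also~\cite{KLM19}). The hashed values are stored in a Bloom filter~\cite{B70}. The bound is tight because of two features of the scheduling model. Processing times can write to such a filter and due dates can read from it, at the price of one scenario per cell. Furthermore, any number of tests can be run one after another on the same scenarios.

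The problems and the assumptions are stated in Section~\ref{sec:form}, where the results are also tabulated. Section~\ref{sec:aux} prepares the random sets used in the reduction. The lower bounds are proved in Section~\ref{sec:neg} and the algorithms are described in Section~\ref{sec:pos}.

\section{Problem formulations}
\label{sec:form}

We follow the notation of~\cite{KZ17}. There is a set $J$ of $n$ jobs and a scenario set $\mathcal{U}=\{\xi_1,\dots,\xi_K\}$ with positive rational probabilities ${\rm Pr}[\xi_k]$, the least of which is ${\rm Pr}_{\min}$. Job $j$ has a positive integer weight $w_j$. Under scenario $\xi$ it has a processing time $p_j(\xi)$ and a due date $d_j(\xi)$, both nonnegative integers. We write $p(S,\xi)=\sum_{j\in S}p_j(\xi)$, $[K]=\{1,\dots,K\}$ and $[t]^+=\max\{0,t\}$. The length of the input is denoted by $N$, so $N\geq \max\{n,K\}$. The symbol $\log$ stands for the binary logarithm.

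A schedule $\pi$ is a permutation of $J$ which respects the precedence constraints, if there are any. The same permutation is used under all scenarios. Job $j$ has completion time $C_j(\pi,\xi)$ and tardiness $T_j(\pi,\xi)=[C_j(\pi,\xi)-d_j(\xi)]^+$. It is \emph{late}, and $U_j(\pi,\xi)=1$, if its tardiness is positive; otherwise $U_j(\pi,\xi)=0$. The cost $f(\pi,\xi)$ is one of $T_{\max}$, $\sum T_j$, $\sum U_j$, or a weighted version of them, and ${\rm F}(\pi)$ is the resulting random cost. For $\alpha\in[0,1)$,
\begin{equation}
\label{eq:cvar}
{\bf CVaR}_\alpha[{\rm F}(\pi)]=\min_{\gamma\geq 0}\Big\{\gamma+\frac{1}{1-\alpha}\sum_{k\in[K]}{\rm Pr}[\xi_k]\,[f(\pi,\xi_k)-\gamma]^+\Big\}.
\end{equation}
The restriction to $\gamma\geq0$ does not change the usual definition, because the costs are nonnegative. We will use the inequalities \cite[Lemma~1]{KZ17}
\begin{equation}
\label{eq:comp}
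{\bf E}[{\rm F}(\pi)]\leq {\bf CVaR}_\alpha[{\rm F}(\pi)]\leq \frac{1}{1-\alpha}{\bf E}[{\rm F}(\pi)].
\end{equation}
For a scheduling problem $\mathcal{P}$, the problems $\textsc{Min-Exp}~\mathcal{P}$, $\textsc{Min-CVaR}_\alpha~\mathcal{P}$ and $\textsc{Min-Max}~\mathcal{P}$ ask for a schedule minimizing the expectation, the CVaR and the maximum of ${\rm F}(\pi)$, respectively. Unless stated otherwise, both processing times and due dates depend on the scenario.

We use two complexity assumptions. In both, a randomized algorithm may err with probability at most $1/3$.
\begin{description}
\item[(H)] There is no constant $c$ such that, for every fixed $\kappa$, a randomized algorithm decides in $O(\nu^c)$ time whether a graph on $\nu$ vertices has a clique of size $\kappa$.
\item[(rETH)] There is $\epsilon>0$ such that no randomized algorithm solves \textsc{3-Sat} with $\mu$ clauses in $O(2^{\epsilon\mu})$ time.
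\end{description}
Assumption (H) is a randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$. Assumption (rETH) is the randomized Exponential Time Hypothesis, in which clauses may be counted instead of variables by~\cite{IPZ01}. It implies (H) (see, e.g.,~\cite{CHKX06}). Table~\ref{tab:res} compares our results with the earlier ones.

\begin{table}[ht]
\centering
\footnotesize
\caption{Polynomial time approximability of $\textsc{Min-Exp}~\mathcal{P}$ when $K$ is a part of the input. By~(\ref{eq:comp}), the new bounds also hold for $\textsc{Min-CVaR}_\alpha~\mathcal{P}$ with any fixed $\alpha\in[0,1)$.}
\label{tab:res}
\begin{tabular}{ll|lll}
$\mathcal{P}$ & uncertain & from~\cite{KZ16,KZ17} & not appr. within & appr. within\\ \hline
$1||T_{\max}$ & $p_j,d_j$ & not appr. & $o(K/\log K)$ & $O(K/\log K)$\\
 & & within $\frac76-\epsilon$ & under (H), Thm.~\ref{thm:main} & Thm.~\ref{thm:max}\\ \hline
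$1|prec|\max w_jT_j$ & $p_j$ & -- & $o(K/\log K)$ & $O(K/\log K)$\\
 & & & under (H), Thm.~\ref{thm:det} & Thm.~\ref{thm:max}\\ \hline
$1|p_j=1|T_{\max}$ & $d_j$ & not appr. & $2^{\log^{1-\epsilon}K}$ & $O(K/\log K)$\\
 & & within $\frac76-\epsilon$ & if $\mathrm{P}\neq\mathrm{NP}$, Thm.~\ref{thm:unit} & Thm.~\ref{thm:max}\\ \hline
$1||\sum T_j$, $1||\sum U_j$, & $p_j,d_j$ & NP-hard & $o(K/\log K)$ & $O(K\log N)$\\
also with weights & & & under (H), Thm.~\ref{thm:main} & randomized, Thm.~\ref{thm:sum}\\ \hline
\end{tabular}
\end{table}

\section{Some auxiliary properties}
\label{sec:aux}

For a fixed integer $q\geq2$, the problem $\textsc{Agreement}_q$ is defined as follows. We are given disjoint sets $V_1,\dots,V_q$ of \emph{items}. Their union $V$ has $M$ elements. Each item $v\in V_i$ carries a \emph{label} $\ell_{i'}(v)$ for every $i'\in[q]\setminus\{i\}$. A \emph{solution} is a choice of $v_i\in V_i$, $i\in[q]$, such that
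$$\ell_{i'}(v_i)=\ell_i(v_{i'})\quad\text{for all } i\neq i'.$$
We ask whether a solution exists. Labels are only compared for equality, so we can take them from $[qM]$. The next lemma uses standard reductions.

\begin{lem}
\label{lem:agr}
The following assertions hold for randomized algorithms:
\begin{enumerate}
\item Under {\rm (H)}, there is no constant $c$ such that $\textsc{Agreement}_q$ is solvable in $O(M^c)$ time for every $q$.
\item Under {\rm (rETH)}, there is $\delta_0>0$ such that, for all sufficiently large $q$, $\textsc{Agreement}_q$ is not solvable in $O(M^{\delta_0q})$ time.
\end{enumerate}
\end{lem}
\begin{proof}
Consider a simple graph on $\nu$ vertices. Take a copy of its vertex set for each $i\in[\kappa]$, and a copy of the set of ordered pairs $(u,u')$ of adjacent vertices for each $i<i'$. Use the labels to require that $u$ is the vertex chosen for $i$ and $u'$ is the vertex chosen for $i'$. Let all the other labels be equal. A solution exists if and only if the graph has a clique of size $\kappa$. Since $q=\kappa+\binom{\kappa}{2}$ and $M=O(\nu^2)$, assertion~1 follows.

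Given a \textsc{3-Sat} formula, split its clauses into $q$ groups of size at most $\lceil\mu/q\rceil$. Let $V_i$ consist of the assignments to the variables of group $i$ which satisfy this group. Let $\ell_{i'}(v)$ be the restriction of $v$ to the variables shared with group $i'$. A solution exists if and only if the formula is satisfiable. We have $M=O(2^{3\mu/q})$, and the instance is built in $2^{3\mu/q}\mu^{O(1)}$ time. Assertion~2 follows with $\delta_0=\epsilon/3$.
\end{proof}

From now on $q$ is fixed and $M$ is sufficiently large in terms of $q$. Smaller instances are solved by enumeration in constant time. We set
$$
L=\lceil\log M\rceil,\qquad \rho=\lfloor M^{1/(3q^2)}\rfloor,\qquad m=\rho L,\qquad R=m+3,
$$
and we assume that $L\geq3$, $\rho\geq 2q^2$ and $m\leq M$.

A \emph{signature} is a pair $(i,(x_{i'})_{i'\neq i})$, where $i\in[q]$ and all $x_{i'}\in[\rho^3]$. A \emph{pattern} $x$ consists of numbers $x_{ii'}=x_{i'i}\in[\rho^3]$ for all distinct $i,i'\in[q]$. Its $i$th \emph{row} is the signature $(i,(x_{ii'})_{i'\neq i})$. There are $q\rho^{3(q-1)}\leq M$ signatures and $\rho^{3q(q-1)/2}\leq M$ patterns.

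We make the following random choices, all uniformly and independently:
\begin{itemize}
\item for each item $v$, a set $A(v)$ formed by $2L$ draws with replacement from $[m]$;
\item for each $r\in[R]$, a function $h_r$ from the labels to $[\rho^3]$;
\item for each $r\in[R]$ and each signature $s$, a set $B_r(s)$ formed by $2L$ draws with replacement from $[4m]$.
\end{itemize}
In round $r$, an item $v\in V_i$ has the signature $s_r(v)=(i,(h_r(\ell_{i'}(v)))_{i'\neq i})$. We abbreviate $B_r(s_r(v))$ to $B_r(v)$. For a pattern $x$, we let $B_r(x)$ be the union of the sets $B_r(s)$ over the rows $s$ of $x$.

If $v_1,\dots,v_q$ is a solution, then for every $r$ the signatures $s_r(v_1),\dots,s_r(v_q)$ are the rows of a pattern $x^r$. Hence
\begin{equation}
\label{eq:yes}
B_r(x^r)=B_r(v_1)\cup\dots\cup B_r(v_q).
\end{equation}
For $Z\subseteq[m]$ define $\List(Z)=\{v\in V: A(v)\subseteq Z\}$. We say that round $r$ \emph{rejects} $Z$ if
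$$
B_r(x)\not\subseteq\bigcup_{v\in\List(Z)}B_r(v)\quad\text{for every pattern } x.
$$

\begin{lem}
\label{lem:rand}
Suppose that there is no solution. Then, with probability at least $3/4$, every $Z\subseteq[m]$ with $|Z|\leq m/2$ is rejected by some round.
\end{lem}
\begin{proof}
Call $Z$ \emph{small} if $|Z|\leq m/2$. An item belongs to the list of a fixed small set with probability at most $2^{-2L}$, independently of the other items. So the probability that some small set has more than $\rho$ items on its list is at most
$$
2^mM^{\rho+1}2^{-2L(\rho+1)}\leq 2^{m-L(\rho+1)}=2^{-L}\leq\frac18 .
$$
Fix the sets $A(v)$ so that this does not happen. Fix also a small set $Z$ and a round $r$.

The items of $\List(Z)$ carry at most $q\rho$ labels. The function $h_r$ fails to be injective on these labels with probability at most $(q\rho)^2/(2\rho^3)\leq1/4$.

Now condition on $h_r$, put $\Sigma=\{s_r(v):v\in\List(Z)\}$, and condition on the sets $B_r(s)$, $s\in\Sigma$. Their union $B$ has at most $2L\rho=2m$ elements, which is half of $[4m]$. A signature $s\notin\Sigma$ therefore satisfies $B_r(s)\subseteq B$ with probability at most $2^{-2L}$. The probability that some $s\notin\Sigma$ does so is at most $M2^{-2L}\leq 1/4$.

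With probability at least $1/2$ neither of these two failures occurs. Assume this, and suppose that $B_r(x)\subseteq B$ for a pattern $x$. Then all the rows of $x$ belong to $\Sigma$. So there are items $v_i\in V_i\cap\List(Z)$, $i\in[q]$, such that
$$h_r(\ell_{i'}(v_i))=x_{ii'}=h_r(\ell_i(v_{i'}))\quad\text{for all } i\neq i'.$$
By injectivity these items form a solution, a contradiction. Thus round $r$ rejects $Z$ with probability at least $1/2$.

Given the sets $A(v)$, the rounds are independent. Hence the probability that some small set is rejected by no round is at most $2^m2^{-R}=1/8$. The total probability of failure is at most $1/4$.
\end{proof}

\section{Negative approximation results}
\label{sec:neg}

\subsection{Uncertain processing times and due dates}

We turn the random sets of Section~\ref{sec:aux} into an instance of $1||T_{\max}$, $1||\sum T_j$ or $1||\sum U_j$ with equally likely scenarios. The idea is as follows. A schedule pays for a set $Z\subseteq[m]$. This allows it to postpone, in each round, the jobs of the items in $\List(Z)$. To avoid a large cost, the sets $B_r(v)$ of the postponed items must cover $B_r(x)$ for some pattern~$x$.

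Let $W=m^2$. We create $m$ \emph{test scenarios}, indexed by $a\in[m]$, and $4m$ \emph{filter scenarios}, indexed by $b\in[4m]$. The jobs form blocks $0,1,\dots,R$. Block $r\geq1$ contains $W$ identical \emph{item jobs} of type $(r,v)$ for each item $v$, and $W$ identical \emph{pattern jobs} of type $(r,x)$ for each pattern $x$. Let $E_r=E_r(\xi)$ be the total processing time of blocks $0,\dots,r$ under $\xi$. The data of block $r\geq1$ are given in Table~\ref{tab:block}, where $\theta\in\{1,W\}$. The due dates are nonnegative, since $E_r\geq W$.

\begin{table}[ht]
\centering
\small
\caption{The processing times and due dates in block $r\geq 1$.}
\label{tab:block}
\begin{tabular}{ll|l|l}
 & & test scenario $a$ & filter scenario $b$\\ \hline
item job $(r,v)$ & $p_j$ & $0$ & $1$ if $b\in B_r(v)$, otherwise $0$\\
 & $d_j$ & $E_r-\theta$ if $a\in A(v)$, otherwise $E_r$ & $E_r$\\ \hline
pattern job $(r,x)$ & $p_j$ & $1$ & $1$\\
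 & $d_j$ & $E_r$ & $E_r-W$ if $b\in B_r(x)$, otherwise $E_r$\\ \hline
\end{tabular}
\end{table}

The rest of the construction depends on the objective.
\begin{itemize}
\item For $T_{\max}$, block $0$ is empty and $\theta=1$. Thus $K=5m$ and all processing times are $0$ or $1$.
\item For $\sum T_j$ and $\sum U_j$, we set $\theta=W$, and block $0$ contains one job $G_v$ for each item $v$. Its processing time is $W$ under the test scenarios $a\in A(v)$ and $0$ under all other scenarios. Its due date is $E_R$ under all test and filter scenarios.

We also add a scenario $\xi^*$, so that $K=5m+1$. Under $\xi^*$ the jobs of block~$0$ have due date $0$ and the other jobs have due date $n$. Certain jobs, called \emph{markers}, have processing time $1$ under $\xi^*$, and the other jobs have processing time $0$. For $\sum T_j$ the only marker is one pattern job of block~$1$. For $\sum U_j$ all pattern jobs of block~$1$ are markers.
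\end{itemize}
We have $M\leq n\leq 2RWM+M$. So there is a constant $c_0$, independent of $q$, such that $M\leq N\leq M^{c_0}$, and such that $O(M^{c_0})$ time is enough to build the instance and to evaluate a schedule.

Write $\Phi(\pi)=\sum_{\xi\in\mathcal{U}}f(\pi,\xi)=K\cdot{\bf E}[{\rm F}(\pi)]$. Let $y=2qL$ for $T_{\max}$ and $y=q$ for the sum objectives, and let $\Gamma=\rho/(4q)$.

\begin{lem}
\label{lem:yes}
If the instance of $\textsc{Agreement}_q$ has a solution, then some schedule $\pi$ satisfies $\Phi(\pi)\leq y$.
\end{lem}
\begin{proof}
Let $v_1,\dots,v_q$ be a solution. Process the blocks in the order $0,1,\dots,R$. End each block $r\geq1$ with the $W$ jobs of type $(r,x^r)$, followed by all the jobs of types $(r,v_1),\dots,(r,v_q)$.

Consider the test and filter scenarios. The jobs of block $r$ which precede those of type $(r,x^r)$ are completed by time $E_r-W$, so they are on time. By~(\ref{eq:yes}), under each filter scenario $b\in B_r(x^r)$ the final item jobs of the block take at least $W$ units of time. Hence the jobs of type $(r,x^r)$ are on time as well. A job of type $(r,v_i)$ can be late only under a test scenario $a\in A(v_i)$, and then by at most $\theta$. For $T_{\max}$ we obtain
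$$\Phi(\pi)\leq|A(v_1)\cup\dots\cup A(v_q)|\leq 2qL.$$

For the sum objectives, move $G_{v_1},\dots,G_{v_q}$ to the end of the schedule. No other job is delayed. Under each $a\in A(v_i)$, the jobs of type $(r,v_i)$ finish at least $W$ units earlier. So no job is late under any test or filter scenario. Under $\xi^*$ only the $q$ moved jobs are late, and for $\sum T_j$ each of them has tardiness~$1$. Thus $\Phi(\pi)=q$.
\end{proof}

\begin{lem}
\label{lem:no}
Suppose that every $Z\subseteq[m]$ with $|Z|\leq m/2$ is rejected by some round. Then $\Phi(\pi)>\Gamma y$ for every schedule $\pi$. For the sum objectives we even have $\max_{\xi\in\mathcal{U}} f(\pi,\xi)>\Gamma y$.
\end{lem}
\begin{proof}
Observe that $\Gamma y=m/2$ for $T_{\max}$ and $\Gamma y=\rho/4$ for the sum objectives. Fix $\pi$. We first define a set $Z\subseteq[m]$ and a subset $Y$ of block~$0$.

For $T_{\max}$, let $Y=\emptyset$ and let $Z$ be the set of test scenarios under which some job is late. If $|Z|>m/2$, then $\Phi(\pi)>m/2$ and we are done.

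For the sum objectives, let $Y$ be the set of jobs $G_v$ which are late under $\xi^*$, and let $Z=\bigcup_{G_v\in Y}A(v)$. If $|Y|>\rho/4$, then $f(\pi,\xi^*)>\rho/4$ and we are done. Otherwise $|Z|\leq 2L\rho/4=m/2$.

We can thus assume that some round $r$ rejects $Z$. Form a set $S$ by taking blocks $0,\dots,r$ and removing $Y$ and all the jobs of types $(r,v)$ with $v\in\List(Z)$. A job $j\in S$ outside block~$0$ falls into one of three cases.
\begin{enumerate}
\item Job $j$ belongs to one of the blocks $1,\dots,r-1$. Let $\xi$ be any filter scenario. The jobs of $Y$ take no time under $\xi$, and $S$ contains all the pattern jobs of block $r$. Hence $p(S,\xi)\geq E_{r-1}+W\geq d_j(\xi)+W$.
\item Job $j$ has type $(r,x)$. Since round $r$ rejects $Z$, some $b\in B_r(x)$ lies in none of the sets $B_r(v)$, $v\in\List(Z)$. Under this filter scenario $\xi$ the removed jobs take no time. Hence $p(S,\xi)=E_r=d_j(\xi)+W$.
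\item Job $j$ has type $(r,v)$ with $v\notin\List(Z)$. Choose $a\in A(v)\setminus Z$. Under this test scenario $\xi$ the removed jobs take no time. Hence $p(S,\xi)=E_r=d_j(\xi)+\theta$.
\end{enumerate}
The job of $S$ which comes last in $\pi$ is completed no earlier than $p(S,\xi)$, under every~$\xi$.

For $T_{\max}$, this job cannot fall into case~3, because no job is late under a test scenario outside $Z$. So its tardiness is at least $W>m/2$ under some scenario.

For the sum objectives, note that $S$ contains all the markers. The jobs of block~$0$ which belong to $S$ are on time under $\xi^*$, so they precede all the markers. For $\sum T_j$ it follows that the last job of $S$ is outside block~$0$. As $\theta=W$, its tardiness is at least $W>\rho/4$ under some scenario.

For $\sum U_j$ there are at least $W$ markers, so the last $W$ jobs of $S$ are all outside block~$0$. Their processing times are at most $1$. Hence each of them is completed no earlier than $p(S,\xi)-(W-1)$ under every $\xi$, and is therefore late under some test or filter scenario. One of these $5m$ scenarios has at least $W/(5m)=\rho L/5>\rho/4$ late jobs.
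\end{proof}

It remains to compare the gap $\Gamma$ with $K$. We have $K\leq6\rho L$ and $L\leq2\log M$. Also $K\geq2\rho\geq M^{1/(3q^2)}$. Consequently,
\begin{equation}
\label{eq:gap}
\Gamma\;\geq\;\frac{K}{48\,q\log M}\;\geq\;\frac{K}{144\,q^3\log K}.
\end{equation}

\begin{thm}
\label{thm:main}
Assume {\rm (H)}, and let $\mathcal{P}\in\{1||T_{\max},\,1||\sum T_j,\,1||\sum U_j\}$ with uncertain processing times and due dates. Then $\textsc{Min-Exp}~\mathcal{P}$ has no polynomial time approximation algorithm with ratio $o(K/\log K)$. The same is true for $\textsc{Min-CVaR}_\alpha~\mathcal{P}$ with any fixed $\alpha\in[0,1)$ and, for the two sum objectives, for $\textsc{Min-Max}~\mathcal{P}$. These assertions hold for equally likely scenarios and, in the case of $T_{\max}$, for processing times in $\{0,1\}$.
\end{thm}
\begin{proof}
Suppose that an algorithm for $\textsc{Min-Exp}~\mathcal{P}$ runs in $O(N^c)$ time, $c\geq 1$, and has ratio $g(K)=o(K/\log K)$. Fix $q$. Since $K$ tends to infinity with $M$, inequality~(\ref{eq:gap}) gives $g(K)\leq\Gamma$ for all sufficiently large~$M$.

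Given an instance of $\textsc{Agreement}_q$, build the scheduling instance and run the algorithm. Answer yes if and only if the returned schedule satisfies $\Phi(\pi)\leq\Gamma y$. If there is a solution, then the answer is yes by Lemma~\ref{lem:yes}. If there is none, then the answer is no with probability at least $3/4$, by Lemmas~\ref{lem:rand} and~\ref{lem:no}. The running time is $O(M^{c_0c})$, and the exponent does not depend on $q$. This contradicts Lemma~\ref{lem:agr}.

By~(\ref{eq:comp}), a $g(K)$-approximate schedule for CVaR is $g(K)/(1-\alpha)$-approximate for the expectation, which proves the assertion on CVaR. For $\textsc{Min-Max}~\mathcal{P}$ we repeat the argument with $\max_\xi f(\pi,\xi)$ in place of $\Phi(\pi)$. Lemma~\ref{lem:yes} applies because $\max_\xi f(\pi,\xi)\leq\Phi(\pi)$, and we use the second part of Lemma~\ref{lem:no}.
\end{proof}

The proof also excludes randomized algorithms which attain the ratio with probability at least $2/3$.

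In Section~\ref{sec:pos} we will see that, for the maximum tardiness, the ratio $6+K/(c\log N)$ can be reached in $N^{O(c)}$ time for any constant $c\geq1$. The next theorem shows that the exponent must grow linearly with $c$.

\begin{thm}
\label{thm:time}
Assume {\rm (rETH)}. There is $\delta>0$ such that, for every sufficiently large constant $c$, $\textsc{Min-Exp}~1||T_{\max}$ with uncertain processing times and due dates cannot be approximated within $6+K/(c\log N)$ in $O(N^{\delta c})$ time.
\end{thm}
\begin{proof}
Let $\delta=\delta_0/(192c_0)$ and $q=\lfloor c/96\rfloor$, so that $96q\leq c\leq192q$. From $N\geq M$ and~(\ref{eq:gap}) we get $K/(c\log N)\leq\Gamma/2$. For large $M$ we also have $6\leq\Gamma/2$. As in the previous proof, an algorithm with the stated ratio and running time would solve $\textsc{Agreement}_q$ in $O(M^{c_0}+M^{c_0\delta c})$ time. For large $c$ this is $O(M^{\delta_0q})$, contrary to Lemma~\ref{lem:agr}.
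\end{proof}

\subsection{One uncertain parameter}

When weights, precedence constraints and unequal probabilities are allowed, the due dates can be made deterministic.

\begin{thm}
\label{thm:det}
Assume {\rm (H)}. Then $\textsc{Min-Exp}~1|prec|\max w_jT_j$, with an arbitrary probability distribution, has no polynomial time approximation algorithm with ratio $o(K/\log K)$, even if only the processing times are uncertain.
\end{thm}
\begin{proof}
Take the instance constructed for $T_{\max}$, with $n$ jobs and scenarios $\xi_1,\dots,\xi_K$. Its total processing time is at most $n$ under each scenario. Let $\Lambda=K(K+1)n$ and make ${\rm Pr}[\xi_k]$ proportional to $\Lambda^{-k}$.

Add a root job, which must precede all the other jobs and has processing time $kn$ under~$\xi_k$. Give the root and the original jobs weight $1$ and due date $(K+1)n$, so that they are never late. For each original job $j$ and each $i\in[K]$, add a successor $j^i$ of $j$ with zero processing time, weight $\Lambda^i$ and due date $in+d_j(\xi_i)$. All weights and due dates are now deterministic, and the input length has grown polynomially.

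Let $\pi'$ be a schedule for the new instance, with costs $f'(\pi',\xi_k)$, and let $\pi$ be the order of the original jobs in it. Consider a job $j^i$ under $\xi_k$.
\begin{itemize}
\item If $i>k$, then $j^i$ is on time, because it is completed by time $(k+1)n$.
\item If $i<k$, then its weighted tardiness is at most $\Lambda^{k-1}(K+1)n=\Lambda^k/K$.
\item If $i=k$, then its weighted tardiness is at least $\Lambda^kT_j(\pi,\xi_k)$. Equality holds when each original job is immediately followed by its $K$ successors.
\end{itemize}
The new expected cost is proportional to $\sum_{k\in[K]}\Lambda^{-k}f'(\pi',\xi_k)$. By the three cases, the minimum of this sum lies between $\min_\pi\Phi(\pi)$ and $\min_\pi\Phi(\pi)+1$. As $y+1\leq2y$, a gap of $\Gamma/2$ is preserved, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

The bound $7/6-\epsilon$ in~\cite{KZ16,KZ17} was shown for unit processing times, a case which Theorem~\ref{thm:main} does not cover. A direct reduction from a known problem strengthens that bound too.

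\begin{thm}
\label{thm:unit}
For every $\epsilon\in(0,1)$, it is NP-hard to approximate $\textsc{Min-Exp}~1|p_j=1|T_{\max}$ within $2^{\log^{1-\epsilon}K}$.
\end{thm}
\begin{proof}
Let $\mathcal{F}_1,\dots,\mathcal{F}_t$ be nonempty families of subsets of $[K]$. We wish to choose one set from each family so that the union of the chosen sets is smallest. This is the minimum monotone satisfying assignment problem of depth three. It is NP-hard to approximate within $2^{\log^{1-\epsilon}K}$ by a theorem of Dinur and Safra~\cite{DS04} (see also~\cite{CMV23}).

Put $e_r=|\mathcal{F}_1|+\dots+|\mathcal{F}_r|$ and take $K$ equally likely scenarios. For each $r\in[t]$ and each $X\in\mathcal{F}_r$ create a unit job. Its due date under $\xi_k$ is $e_r-1$ if $k\in X$, and $e_r$ otherwise.

If a job of some $\mathcal{F}_r$ is completed after $e_r$, then $\Phi(\pi)\geq K$, which is at least the size of any union. Otherwise the families are processed in their natural order, and only the last job of each family can be late. Then $\Phi(\pi)$ is the size of the union of the sets corresponding to these last jobs. So the minimum of $\Phi$ equals the minimum size of a union.
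\end{proof}

\section{Positive approximation results}
\label{sec:pos}

\subsection{The maximum weighted tardiness}

Consider $\textsc{Min-CVaR}_\alpha~1|prec|\max w_jT_j$, where the rational number $\alpha\in[0,1)$ may be a part of the input. The expectation corresponds to $\alpha=0$. Given nonnegative rationals $t_1,\dots,t_K$, one can find in polynomial time a schedule such that $f(\pi,\xi_k)\leq t_k$ for all $k\in[K]$, or decide that there is none~\cite{KZ16,KZ17}. The FPTAS of~\cite{KZ17} enumerates the thresholds $t_k$ one by one. We enumerate them in groups, in the spirit of the scenario aggregation of~\cite{CG18}.

\begin{thm}
\label{thm:max}
For every $g\in[K]$, $\textsc{Min-CVaR}_\alpha~1|prec|\max w_jT_j$ is approximable within $2+4\lceil K/g\rceil$ in $8^gN^{O(1)}$ time. In particular, for every constant $c\geq 1$ it is approximable within $6+K/(c\log N)=O(K/\log K)$ in $N^{12c+O(1)}$ time.
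\end{thm}
\begin{proof}
Let $\pi^*$ be an optimal schedule, of value $\OPT$. The case $\OPT=0$ is detected by setting all the thresholds to $0$. Otherwise ${\rm Pr}_{\min}\leq\OPT\leq \max_jw_j\cdot\max_\xi p(J,\xi)$. By trying polynomially many powers of two, we can assume that a number $Q$ with $\OPT\leq Q<2\,\OPT$ is known.

Put $\omega_k={\rm Pr}[\xi_k]/(1-\alpha)$ and $e_k=\omega_k[f(\pi^*,\xi_k)-Q]^+$. For $\pi^*$, the minimum in~(\ref{eq:cvar}) is attained at some $\gamma\in[0,\OPT]$. Since $\gamma\leq Q$, we get $\sum_{k\in[K]}e_k\leq\OPT\leq Q$.

Partition $[K]$ into nonempty sets $I_1,\dots,I_g$ of size at most $s=\lceil K/g\rceil$, and define
$$
z_i=\Big\lceil\frac{g}{Q}\max_{k\in I_i}e_k\Big\rceil,\qquad i\in[g].
$$
These are nonnegative integers whose sum is at most $2g$. There are $\binom{3g}{g}\leq8^g$ vectors with this property. For each of them we test the thresholds
$$
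t_k=Q+\frac{z_iQ}{g\,\omega_k},\qquad k\in I_i,\; i\in[g],
$$
and we return the best schedule found.

For the correct vector, $\pi^*$ meets all the thresholds, so the test finds some schedule $\pi$. Taking $\gamma=Q$ in~(\ref{eq:cvar}) yields
$$
{\bf CVaR}_\alpha[{\rm F}(\pi)]\leq Q+\sum_{i\in[g]}|I_i|\frac{z_iQ}{g}\leq(1+2s)Q\leq(2+4s)\OPT .
$$
The second assertion follows by choosing $g=\min\{K,\lceil4c\log N\rceil\}$.
\end{proof}

\subsection{The sum objectives}

We now show that the lower bound for the sum objectives is tight up to logarithmic factors. As in the deterministic case~\cite{BP14,CMSV17}, we pass to a covering problem and use knapsack cover inequalities~\cite{CFLP00}. The new difficulty is that time has $K$ coordinates. There are exponentially many points to be covered, and each of them gives a disjunction of $K$ knapsack constraints.

\begin{thm}
\label{thm:sum}
Let $\mathcal{P}\in\{1||\sum w_jT_j,\,1||\sum w_jU_j\}$ with uncertain processing times and due dates. Then $\textsc{Min-Exp}~\mathcal{P}$ is approximable within $O(K\log N)$ by a randomized algorithm with polynomial expected running time.
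\end{thm}
\begin{proof}
Let $\OPT$ be the optimal expected cost. Write $p_{jk}=p_j(\xi_k)$ and $P_k=p(J,\xi_k)$. Let $\pmb{p}(S)$ and $\pmb{C}_j(\pi)$ be the vectors with the components $p(S,\xi_k)$ and $C_j(\pi,\xi_k)$, $k\in[K]$. Vectors are compared componentwise.

\emph{The covering problem.} For integers $t\leq0$ let $\varphi(t)=0$. For $t\geq1$ let $\varphi(t)=1$ in the case of late jobs, and $\varphi(t)=2^{\lceil\log t\rceil}$ in the case of tardiness. For an integer vector $\pmb{0}\leq\pmb{\tau}\leq\pmb{p}(J)$ define
$$
g_j(\pmb{\tau})=w_j\sum_{k\in[K]}{\rm Pr}[\xi_k]\,\varphi(\tau_k-d_j(\xi_k)).
$$
The function $g_j$ is nondecreasing and $g_j(\pmb{0})=0$. Moreover,
$${\bf E}[{\rm F}(\pi)]\leq\sum_{j\in J}g_j(\pmb{C}_j(\pi))\leq2\,{\bf E}[{\rm F}(\pi)].$$
Let $D_k$ consist of $0$ and of those numbers $d_j(\xi_k)+1$ and $d_j(\xi_k)+2^i+1$, for $j\in J$ and $i\geq0$, which do not exceed $P_k$. Put $D=D_1\times\dots\times D_K$. Then $|D|\leq N^{O(K)}$, and rounding a vector down to $D$ changes none of the values $g_j$.

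Suppose that each job has a \emph{budget} $y_j\geq0$. Call $j$ \emph{free} at $\pmb{\tau}$ if $g_j(\pmb{\tau})\leq y_j$. Call $\pmb{\tau}\in D\setminus\{\pmb{0}\}$ \emph{covered} if, for some $k$, the jobs free at $\pmb{\tau}$ have total processing time at least $P_k-\tau_k+1$ under~$\xi_k$.

Given the budgets, we build a schedule backwards as in Lawler's algorithm~\cite{L73}. Start with $S=J$. While some job of $S$ is free at $\pmb{p}(S)$, put it in the last vacant position and remove it from $S$. If $S$ becomes empty, we obtain a schedule of expected cost at most $\sum_jy_j$. Otherwise let $\pmb{\tau}$ be $\pmb{p}(S)$ rounded down to $D$. No job of $S$ is free at $\pmb{\tau}$. Hence $\pmb{\tau}\neq\pmb{0}$, and the free jobs take at most $P_k-p(S,\xi_k)\leq P_k-\tau_k$ time under every $\xi_k$. So in this case the procedure finds an uncovered point.

\emph{The relaxation.} Let $\mathcal{B}$ be the set of powers of two between ${\rm Pr}_{\min}$ and $2\max_jg_j(\pmb{p}(J))$. It has polynomial size. Introduce variables $x_{j\beta}\in[0,1]$ for $j\in J$ and $\beta\in\mathcal{B}$. Put $x_j(\pmb{\tau})=1$ if $g_j(\pmb{\tau})=0$, and $x_j(\pmb{\tau})=\sum_{\beta\geq g_j(\pmb{\tau})}x_{j\beta}$ otherwise.

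Consider $\pmb{\tau}\in D\setminus\{\pmb{0}\}$ and $A\subseteq J$, and let $\Delta_k=P_k-\tau_k+1-p(A,\xi_k)$. Whenever $\Delta_k>0$ for all $k\in[K]$, we impose the inequality
\begin{equation}
\label{eq:kc}
\sum_{j\notin A}c_j\,x_j(\pmb{\tau})\geq1,\qquad\text{where } c_j=\min\Big\{1,\max_{k\in[K]}\frac{p_{jk}}{\Delta_k}\Big\}.
\end{equation}
Let $\mathcal{X}(Q)$ be the polytope defined by the bounds on the variables, all the inequalities~(\ref{eq:kc}), and $\sum_{j,\beta}\beta x_{j\beta}\leq Q$.

We claim that $\mathcal{X}(Q)\neq\emptyset$ if $Q\geq4\,\OPT$. Take an optimal schedule $\pi^*$. For each $j$ with $g_j(\pmb{C}_j(\pi^*))>0$, round this value up to a power of two $\beta$ and set $x_{j\beta}=1$. Set the other variables to $0$. Then $\sum_{j,\beta}\beta x_{j\beta}\leq4\,\OPT$.

To check~(\ref{eq:kc}), let $H=\{j:\pmb{C}_j(\pi^*)\geq\pmb{\tau}\}$. This is a nonempty final segment of $\pi^*$, and $x_j(\pmb{\tau})=1$ for all $j\in H$. The vector of starting times of the first job of $H$ is either $\pmb{0}$ or the completion vector of a job outside $H$. So this job starts by time $\tau_k-1$ under some $\xi_k$. For this $k$ we have $p(H,\xi_k)\geq P_k-\tau_k+1$, and hence $p(H\setminus A,\xi_k)\geq\Delta_k$. It follows that $\sum_{j\in H\setminus A}c_j\geq1$, which proves the claim.

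\emph{The rounding.} Let $\lambda=2K+8\lceil\ln(4|D|)\rceil=O(K\log N)$. Consider a point $x$ which satisfies the bounds on the variables and the cost constraint, but possibly not~(\ref{eq:kc}). For each job $j$ draw $u_j$ from $(0,1]$, uniformly and independently. Let $y_j$ be the largest $\beta\in\mathcal{B}$ such that $\lambda\sum_{\beta'\geq\beta}x_{j\beta'}\geq u_j$, or $0$ if there is no such $\beta$. Then job $j$ is free at $\pmb{\tau}$ with probability $\min\{1,\lambda x_j(\pmb{\tau})\}$. Also ${\rm Pr}[y_j=\beta]\leq\lambda x_{j\beta}$. By Markov's inequality, $\sum_jy_j\leq4\lambda Q$ with probability at least $3/4$.

For $\pmb{\tau}\in D\setminus\{\pmb{0}\}$ let $A=\{j:\lambda x_j(\pmb{\tau})\geq1\}$. Call $\pmb{\tau}$ \emph{violated} if, for this $A$, all $\Delta_k$ are positive and~(\ref{eq:kc}) fails. Suppose that $\pmb{\tau}$ is not violated. The jobs of $A$ are always free at $\pmb{\tau}$. So if some $\Delta_k\leq0$, then $\pmb{\tau}$ is always covered.

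Otherwise let $H'$ be the random set of jobs outside $A$ which are free at $\pmb{\tau}$. The quantity $\sum_{j\in H'}c_j$ is a sum of independent random variables with values in $[0,1]$. By~(\ref{eq:kc}), its mean is at least $\lambda$. By the Chernoff bound, it is at least $\lambda/2\geq K$, except with probability at most $e^{-\lambda/8}\leq1/(4|D|)$. When it is at least $K$, we have
$$
\sum_{k\in[K]}\frac{p(H',\xi_k)}{\Delta_k}\geq\sum_{j\in H'}c_j\geq K .
$$
Then $p(H',\xi_k)\geq\Delta_k$ for some $k$, and $\pmb{\tau}$ is covered.

By the union bound, with probability at least $1/2$ we have $\sum_jy_j\leq4\lambda Q$ and every uncovered point is violated. In this event the backward procedure gives either a schedule of expected cost at most $4\lambda Q$, or an inequality~(\ref{eq:kc}) which $x$ does not satisfy. Both outcomes can be verified in polynomial time. We repeat the rounding until one of them occurs, which takes at most two trials in expectation.

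\emph{The algorithm.} Apply the ellipsoid method~\cite{GLS88} to $\mathcal{X}(Q)$, whose inequalities have polynomial encoding length. At each query point, first check the bounds and the cost constraint, and then use the above procedure in place of a separation oracle. After polynomially many queries we either have a schedule of expected cost at most $4\lambda Q$, or we know that $\mathcal{X}(Q)$ is empty.

We try $Q=0$ and then the powers of two not less than ${\rm Pr}_{\min}$, in increasing order. Either $\OPT=0$ or $\OPT\geq{\rm Pr}_{\min}$, so a schedule is found for some $Q\leq8\,\OPT$. Its expected cost is at most $32\lambda\,\OPT$.
\end{proof}

\section{Conclusions and open problems}

Under assumption (H), and with uncertain processing times and due dates, the best polynomial time ratio for the expected maximum tardiness is of order $K/\log K$. The same holds for the conditional value at risk at every fixed level, although the minmax version is polynomially solvable. Under (rETH), the trade-off between the constant in this ratio and the exponent of the running time is also determined, up to a constant factor. For the total tardiness and the number of late jobs, the best ratio is linear in $K$ up to logarithmic factors, again under (H).

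Three questions are left open. The first is whether the bound $K/\log K$ follows from $\mathrm{FPT}\neq\mathrm{W}[1]$ alone. Our reduction would need, in particular, explicit sets $A(v)$ with the parameters of the random ones. The second is to close the gap between $K/\log K$ and $K\log N$ for the sum objectives. The third concerns the maximum tardiness with deterministic processing times, for which Theorems~\ref{thm:unit} and~\ref{thm:max} are still far apart.

\end{document}
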